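\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Kappa}{\mathrm{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{On resolution coresets for typical sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
A resolution coreset replaces an image by a coarser one while preserving the cost of weight-constrained least-squares assignments to any $k$ sites. It must therefore cope with sites that are aligned with the voxel grid. We ask which resolution is needed for typical sites. For almost all sites in $\R^d$, and simultaneously for all cluster weights, a grid of $\tilde n$ voxels with slightly modified weights in its outer layers reproduces the optimal cost up to $\mathcal O(\tilde n^{-1-1/d})$. No weighted set of $\tilde n$ points achieves a better order, even if it is tailored to the sites. For random sites and clusters of nearly the natural diameter, $k\epsilon^{-d/(d+1)}$ voxels suffice for relative error $\epsilon$, up to logarithmic factors in $k$, and the underlying estimate is optimal in both $k$ and $\epsilon$. In dimension three this is $k\epsilon^{-3/4}$, compared with the known worst-case bounds $k^3\epsilon^{-2}$ for grids and $\tilde{\mathcal O}(k\epsilon^{-2})$ for unrestricted coresets.
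\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing a region into compact parts of prescribed volumes is a basic task in constrained clustering. In materials science it is used to reconstruct the grains of a polycrystal from their measured volumes and centers \cite{ABGLP15}. The data points are then the voxels of an image, and the size of the resulting linear program is governed by the resolution. Practical methods therefore optimize on a coarse set of voxels and describe the grains by the diagram that comes with the dual solution; see \cite{AFGK22,BFRSB24}.

Fiedler, Gritzmann and Klemm \cite{FGK22} gave this practice a rigorous basis. They proved that a grid of $\mathcal O\bigl((k/\epsilon^{2/3})^d\bigr)$ voxels is an $\epsilon$-coreset for $k$ clusters, and called it a \emph{resolution coreset}. Like every coreset bound, theirs covers all positions of the sites. For a grid this is a peculiar demand. A grain boundary that runs parallel to a layer of voxels causes the same error in every voxel it meets, while along a boundary in general position the errors can cancel. Measured sites have no reason to be aligned with the grid.

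This leads to the question studied here: \emph{which resolution do typical sites require, and could another kind of compression serve them better?} We show that for almost all sites the error at voxel width $h$ is of order $h^{d+1}$. This is the error that a \emph{single} voxel on a grain boundary can cause. We also show that no weighted point set of the same size has an error of smaller order. Hence, for typical sites, lowering the resolution is an optimal way of compressing the problem.

Section~\ref{sec:main} fixes the notation and states the results, and Section~\ref{sec:basics} collects the tools. The upper bounds are derived in Sections~\ref{sec:patch} and~\ref{sec:image}, the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:final} contains some final remarks.

\section{Motivation, notation, and main results}\label{sec:main}

Throughout, $d\ge2$ is fixed, $k\ge 2$, $Q=[0,1]^d$ and $[k]=\{1,\dots,k\}$. We write $\norm{\cdot}$ for the Euclidean norm, $\B(y,r)$ for closed balls, and $u_1,\dots,u_d$ for the standard unit vectors. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend on $d$ only.

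\subsubsection*{Resolution}

For $\rho\in\N$, let $X(\rho)$ consist of the centers of the $2^{d\rho}$ cubes of side $2^{-\rho}$, the \emph{voxels}, that tile $Q$. As in \cite{FGK22}, we compare a benchmark resolution $\rho$ with a coarser resolution $\tau\le\rho$, and set
\[
X=X(\rho)=\{x_1,\dots,x_n\},\qquad \nu=1/n,\qquad h=2^{-\tau},\qquad \tilde n=|X(\tau)|=h^{-d}.
\]
A \emph{weighted set} is a finitely supported probability measure $\sigma$ on $\R^d$, and $\sigma(f)$ is the weighted sum of a function $f$. The sets $X$ and $X(\tau)$ with uniform weights are denoted by $\mu$ and $\bar\mu$, respectively.

We will also use $X(\tau)$ with \emph{corrected weights}, denoted by $\tilde\mu$ and defined in Section~\ref{sec:basics} for all $\tau$ above a constant $\tau_0=\tau_0(d)$. These weights are positive, have product form, and depend only on $d$, $\rho$ and $\tau$. They equal $h^d$ except in a bounded number of voxel layers along the boundary of $Q$.

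\subsubsection*{Weight-constrained assignment}

Let $S=(s_1,\dots,s_k)$ be \emph{sites} in $\R^d$, and let $\Kappa=(\kappa_1,\dots,\kappa_k)$ be \emph{cluster weights}, i.e., nonnegative reals with sum $1$. A \emph{clustering} of a weighted set $\sigma$ with points $y_j$ and weights $\omega_j$ is an array $C=(\xi_{ij})$ of nonnegative numbers with $\sum_i\xi_{ij}=1$ and $\sum_j\xi_{ij}\omega_j=\kappa_i$. We set
\[
\cost(\sigma,S,\Kappa)=\min_C\ \sum_{i,j}\xi_{ij}\,\omega_j\norm{y_j-s_i}^2 .
\]
The dual variables of this linear program are the \emph{sizes} $\Gamma=(\gamma_1,\dots,\gamma_k)\in\R^k$ of a \emph{power diagram}. Its cells $P_i(\Gamma)$ are given by
\[
q_i(x)=\norm{x-s_i}^2+\gamma_i,\qquad \psi_\Gamma=\min_{i\in[k]}q_i,\qquad P_i(\Gamma)=\{x: q_i(x)=\psi_\Gamma(x)\}.
\]

Comparison with volumes shows that
\begin{equation}\label{eq:ball}
\mu\bigl(\B(y,r)\bigr)\asymp r^d\qquad\bigl(y\in Q,\ \sqrt d\,2^{-\rho}\le r\le\sqrt d\,\bigr),
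\end{equation}
and the upper bound holds for all $y\in\R^d$. Once $n/k$ exceeds a constant, $k$ balls whose radius is a small multiple of $k^{-1/d}$ thus miss half of $X$, and $\cost(\mu,S,\Kappa)\gtrsim k^{-2/d}$. An additive error $\epsilon k^{-2/d}$ is therefore a relative error $\mathcal O(\epsilon)$.

\subsubsection*{Coresets}

An $\epsilon$-coreset in the sense of \cite{FG22,FGK22} is a weighted set $\sigma$ that comes with an \emph{offset} $\Delta$ and with an \emph{extension} of its clusterings to $X$. In particular, it satisfies
\begin{equation}\label{eq:coreset}
\bigl|\cost(\sigma,S,\Kappa)+\Delta-\cost(\mu,S,\Kappa)\bigr|\le\epsilon\cost(\mu,S,\Kappa)\qquad\text{for all }S.
\end{equation}

\begin{proposition}[{\cite{FGK22}}]\label{prop:FGK}
For $\epsilon\in(0,1/2]$ there is a resolution $\tau$ with $\tilde n\lesssim k^d\epsilon^{-2d/3}$ for which $\bar\mu$ is an $\epsilon$-coreset with offset $\Delta=\frac d{12}(4^{-\tau}-4^{-\rho})$.
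\end{proposition}

Without the grid structure, Fiedler and Gritzmann \cite{FG22} obtain $\mathcal O(k^2\epsilon^{-d-1})$ points deterministically. Sampling has since brought the dependence on $k$ down to nearly linear \cite{PSSW26}, and Prabhu, Schwiegelshohn and Shyam \cite[Thm.~1.1]{PSS26} achieve \eqref{eq:coreset} for all $\Kappa$ with $\tilde{\mathcal O}(k\epsilon^{-2})$ points in fixed dimension. For the related problem of discretizing the squared Wasserstein distance between $\alpha$-H\"older densities on a grid, Jacobs and Phillips \cite{JP26} prove an error $\mathcal O(h^{1+\alpha})$, where $\alpha<1$.

\subsubsection*{Typical sites}

For quantitative statements we use a bounded-density model of the kind familiar from smoothed analysis \cite{ST04,BV04}. The sites are \emph{$\phi$-random} if they are independent random points of $Q$ whose densities add up to at most $\phi k$ everywhere. Necessarily $\phi\ge1$, and uniformly distributed sites have $\phi=1$. If the sites are drawn uniformly from disjoint balls of radius $a k^{-1/d}$ in $Q$, which models measurement errors, then $\phi\lesssim a^{-d}$.

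Grains usually stay close to their sites. For $R>0$ we define the \emph{excess}
\[
\ex_R(S,\Kappa)=\min_C\ \sum_{i,j}\xi_{ij}\,\nu\,\bigl(\norm{x_j-s_i}-R\bigr)_+ ,
\]
where $C$ runs through the optimal clusterings of $\mu$. A clustering for which this sum vanishes is called \emph{$R$-local}. For instance, the excess is zero if $\Kappa$ consists of the cell weights of a power diagram whose cells, within $Q$, lie at distance at most $R$ from their sites. For sites in $Q$ and $R=\sqrt d$ it is always zero.

\subsubsection*{Main results}

The first theorem determines the best possible error for almost all sites.

\begin{theorem}\label{th:generic}
Let $k\ge d+1$. For almost every $S\in(\R^d)^k$ there is a constant $c_S>0$ such that the following holds for every $\rho$.
\begin{enumerate}
\item[(i)] For all $\tau$ with $\tau_0\le\tau\le\rho$ and all $\Kappa$,
\[
\bigl|\cost(\tilde\mu,S,\Kappa)-\cost(\mu,S,\Kappa)\bigr|\le c_S^{-1}\,\tilde n^{-1-1/d}.
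\]
\item[(ii)] For every weighted set $\sigma$ of $m\le c_Sn$ points and every $\Delta\in\R$ there is a $\Kappa$ with
\[
\bigl|\cost(\sigma,S,\Kappa)+\Delta-\cost(\mu,S,\Kappa)\bigr|\ge c_S\,m^{-1-1/d}.
\]
\end{enumerate}
\end{theorem}

Note that $\sigma$ and $\Delta$ may depend on $S$, whereas $\tilde\mu$ does not. Some sites have to be excluded in (i); see Remark~\ref{rem:aligned}. The next theorem makes the dependence on $k$ explicit. It also covers uniform weights and the quality of the computed diagram.

\begin{theorem}\label{th:upper}
There is a constant $c_1=c_1(d)$ with the following property. Let $S$ be $\phi$-random, $k^{-1/d}\le R\le\sqrt d$, $\eta\in(0,1/2]$, and
\[
\lambda=\phi kR^d,\qquad \Lambda=c_1\,\eta^{-1}\lambda^{d-1}\bigl(\log(k\lambda/\eta)\bigr)^{\binom d2}.
\]
With probability at least $1-\eta$, the statements below hold simultaneously for all $\Kappa$, all $\epsilon\in(0,1]$ and all resolutions $\tau\le\rho$ with
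\[
\tilde n\ge\Lambda\,k\,\epsilon^{-d/(d+1)}.
\]
\begin{enumerate}
\item[(i)] $\bigl|\cost(\tilde\mu,S,\Kappa)-\cost(\mu,S,\Kappa)\bigr|\le\epsilon k^{-2/d}+R\ex_R(S,\Kappa)$.
\item[(ii)] The same holds for $\bar\mu$ in place of $\tilde\mu$, with an additional term $\lesssim h^2R$.
\item[(iii)] If $\tilde\Gamma$ is an optimal dual solution for $\tilde\mu$, and $C$ is an optimal clustering of $\mu$ that is $R$-local, then the weight misclassified by the diagram satisfies
\[
\sum_{i=1}^k\ \sum_{x_j\notin P_i(\tilde\Gamma)}\xi_{ij}\,\nu\ \lesssim\ \eta^{-1}\lambda^2\Bigl(\sqrt\epsilon+\frac{2^{-\rho}}R\Bigr).
\]
\end{enumerate}
\end{theorem}

The cluster weights may be chosen after the sites. If $\phi$ and $\eta$ are constant and the grain diameters exceed $k^{-1/d}$ by at most a polylogarithmic factor, as they do with high probability in a random Voronoi diagram, then $\Lambda$ is polylogarithmic in $k$. It never depends on $\epsilon$. The additional term in (ii) is $\mathcal O(\epsilon k^{-2/d})$ as soon as $R\le\epsilon^{(d-1)/(d+1)}$, so large polycrystals need no correction of the weights.

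Up to the factor $\Lambda$, the guarantee (i) cannot be obtained with fewer points.

\begin{theorem}\label{th:lower}
There is a constant $c_2=c_2(d)$ with the following property. Let the sites be independent and uniform in $Q$, $R\ge c_2(\log k/k)^{1/d}$, $n\ge c_2k$ and $0<\epsilon\le1/c_2$. With probability at least $1-c_2/k$, every weighted set $\sigma$ that satisfies
\[
\bigl|\cost(\sigma,S,\Kappa)+\Delta-\cost(\mu,S,\Kappa)\bigr|\le\epsilon k^{-2/d}+R\ex_R(S,\Kappa)
\]
for some $\Delta\in\R$ and all $\Kappa$ has $\gtrsim\min\{k\epsilon^{-d/(d+1)},\,n\}$ points.
\end{theorem}

For $d=3$, and without constants and logarithms, the sizes compare as follows:
\[
\frac{k^2}{\epsilon^4}\ \ \text{\cite{FG22}},\qquad
\frac{k^3}{\epsilon^2}\ \ \text{\cite{FGK22}},\qquad
\frac{k}{\epsilon^2}\ \ \text{\cite{PSS26}},\qquad
\frac{k}{\epsilon^{3/4}}\ \ \text{(Theorem~\ref{th:upper})}.
\]
For $\epsilon=10^{-4}$ the last two expressions amount to $10^8$ and $10^3$ points per grain. The first three bounds hold for all sites, and those of \cite{FG22,PSS26} for arbitrary data; the gain comes from restricting attention to images and typical sites. For a fine benchmark, part (iii) gives a misclassified weight of order $(k/\tilde n)^{2/3}$, up to logarithms. A single layer of coarse voxels along the grain boundaries already has weight of order $(k/\tilde n)^{1/3}$.

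\section{Some basics for the analysis of typical sites}\label{sec:basics}

\subsubsection*{Structure of the proofs}

By duality we have to compare the sums of $\psi_\Gamma$ over two grids, uniformly in $\Gamma$. This reduction also underlies \cite{PSSW26,PSS26}. What makes a uniform estimate possible here is that the \emph{directions} of all faces of a power diagram are determined by the sites alone.

It is known that polyhedra in generic position have very small lattice point discrepancy; see Brandolini, Colzani and Travaglini \cite{BCT97} and Skriganov \cite{Skr98}. From this area we take the repeated application of the divergence theorem to Fourier integrals over polytopes; see also \cite{DLR16}, and \cite{BCRT20,BCGGM22} for Euler--Maclaurin expansions over integer polytopes. Our setting adds two difficulties. The facets of $Q$ are not generic, and the terms they produce have to be shown to vanish (Section~\ref{sec:patch}). Further, a bound that is nearly linear in $k$ can only involve sites that are close to each other, but the optimal diagram of the coarse problem is not known to have small cells. Its large cells will be charged to a duality gap (Section~\ref{sec:image}).

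The lower bounds use the classical device of a bump function that avoids all nodes of a quadrature rule; see e.g.\ \cite{Nov88}. We build such bumps from power diagrams with the given sites.

\subsubsection*{Power diagrams}

Linear programming duality (see \cite{AHA98,BG12}) gives, for every weighted set $\sigma$,
\begin{align}
\cost(\sigma,S,\Kappa)&=\max_\Gamma\ \bigl(\sigma(\psi_\Gamma)-\langle\Kappa,\Gamma\rangle\bigr),\label{eq:dual}\\
\sigma(\psi_\Gamma)&=\min_\Kappa\ \bigl(\cost(\sigma,S,\Kappa)+\langle\Kappa,\Gamma\rangle\bigr).\label{eq:dual2}
\end{align}
The minimum in \eqref{eq:dual2} is attained by assigning each point to a cell that contains it. For any optimal clustering $C$ of $\mu$, the \emph{gap} of $\Gamma$ is
\begin{equation}\label{eq:gap}
\gap_\Kappa(\Gamma):=\cost(\mu,S,\Kappa)-\mu(\psi_\Gamma)+\langle\Kappa,\Gamma\rangle
=\sum_{i,j}\xi_{ij}\,\nu\,\bigl(q_i(x_j)-\psi_\Gamma(x_j)\bigr).
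\end{equation}
All summands on the right are nonnegative.

\subsubsection*{Corrected weights}

The correction is of the same type as Gregory's end correction of the trapezoidal rule \cite{DR84}. Write $\mu=\mu_1^{\otimes d}$ and $\bar\mu=\bar\mu_1^{\otimes d}$. An \emph{$m$-block} is a union of $m$ consecutive coarse voxels of $[0,1]$.

\begin{lemma}\label{le:block}
There is a power of two $L=L(d)$ such that, for $m\ge L$, the coarse points of an $m$-block can be given weights in $[h/2,3h/2]$ which are symmetric about its center and agree with the restriction of $\mu_1$ to the block on all polynomials of degree at most $d$. The weights do not depend on the position of the block.
\end{lemma}

\begin{proof}
Rescale the block to $[-1,1]$. For a polynomial $f$ of degree at most $d$, let $A(f)$ be its mean over the fine points minus its mean over the coarse points. Each coarse point is the centroid of the fine points in its voxel, so $|A(f)|\le m^{-2}\max_{[-1,1]}|f''|$. Let $(f,g)_m$ be the mean of $fg$ over the coarse points. As $m\to\infty$, this form converges to a scalar product on our finite-dimensional space. For large $m$ there is hence a unique $g$ with $A=(\cdot,g)_m$, and $|g|\le1/2$ on $[-1,1]$. By uniqueness $g$ is even. Take the weights $h(1+g)$.
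\end{proof}

Let $2^{\tau_0}=4L$ and $\tau\ge\tau_0$. For $a\in\{0,\dots,L\}$, divide $[0,1]$ into three \emph{runs}: one $(L+a)$-block, then $2^\tau/L-3$ many $L$-blocks, and one $(2L-a)$-block. Let $\beta_a$ be the measure that carries the weights of Lemma~\ref{le:block} on each of these blocks, and define
\[
\tilde\mu_1=\frac1{2L}\sum_{a=0}^{L-1}(\beta_a+\beta_{L-a}),\qquad \tilde\mu=\tilde\mu_1^{\otimes d}.
\]

\begin{remark}\label{rem:ends}
The measure $\tilde\mu_1-\bar\mu_1$ is supported on the first $2L$ and the last $2L$ coarse points, and each of the two parts has total mass zero.
\end{remark}

\begin{proof}
Every other point lies in the middle run and takes each position in an $L$-block equally often, so its weight is $h$. The second claim follows since $\tilde\mu_1$ has mass $1$ and is symmetric about $1/2$.
\end{proof}

The difference $\tilde\mu-\mu$ is a convex combination of signed measures
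\begin{equation}\label{eq:theta}
\theta=\beta_{a_1}\otimes\dots\otimes\beta_{a_d}-\mu ,
\end{equation}
and it suffices to estimate each of them. For such a $\theta$, the products of runs divide $Q$ into $3^d$ \emph{boxes}. Each box is tiled by translates of one product of blocks, again called a block. On a block $B$, the measure $\theta$ is supported in the interior, is symmetric in each coordinate about the center, has total variation at most $2\vol(B)$, and annihilates all polynomials of degree at most $d$. Taylor's formula yields
\begin{equation}\label{eq:taylor}
|\theta(f)|\lesssim h^r\sum_B\vol(B)\sup_B|D^rf|\qquad(1\le r\le d+1).
\end{equation}
For $r=1$, the supremum may be replaced by a Lipschitz constant of $f$ on $B$.

\subsubsection*{Chains}

Next we quantify how far the sites are from being aligned with the grid. A \emph{chain} $F=(i;v_1,\dots,v_{d-1})$ consists of a \emph{root} $i\in[k]$ and $d-1$ entries. Each entry is designated to be $0$, a unit vector $u_t$, or a difference $s_j-s_i$ with $j\ne i$, and no index $j$ is used twice. Let $V_r=\lin\{v_1,\dots,v_r\}$, and let $U_r\subset V_r$ be spanned by those of $v_1,\dots,v_r$ that are designated as unit vectors. With the lattice $\mathcal L=\frac1{(2L)!}\Z^d$ we set
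\[
Y_F=\sum_{\zeta\in\mathcal L\setminus U_{d-1}}\frac1{\norm\zeta^2}\prod_{r=1}^{d-1}\frac1{\dist(\zeta,V_r)}\ \in(0,\infty].
\]
A chain is \emph{$R$-short} if all its differences have length at most $40R$, and $Y(R)$ is the sum of $Y_F$ over all $R$-short chains. The chains $(i;0,\dots,0)$ show that $Y(R)\ge k$. We call $S$ \emph{generic} if its sites are distinct and $Y_F<\infty$ for every chain $F$.

The variables $Y_F$ need not have finite expectation, so we use moments of order less than one.

\begin{lemma}\label{le:moment}
Let $S$, $R$, $\eta$ and $\lambda$ be as in Theorem~\ref{th:upper}. Then $S$ is almost surely generic, and with probability at least $1-\eta/2$,
\[
Y(R)\lesssim k\,\eta^{-1}\lambda^{d-1}\bigl(\log(k\lambda/\eta)\bigr)^{\binom d2}.
\]
\end{lemma}

\begin{proof}
Let $\frac{2d+1}{2d+2}\le p<1$. We claim that
\begin{equation}\label{eq:moment}
\E\,Y(R)^p\lesssim k\lambda^{d-1}(1-p)^{-\binom d2}.
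\end{equation}
Since $t\mapsto t^p$ is subadditive, we may take $p$th powers term by term. Fix the zero entries, the unit vectors, and the positions $r_1<\dots<r_m$ of the differences $b_1,\dots,b_m$; there are only boundedly many choices. Condition on the root site and sum over the indices of the other sites. By independence, the bound on the densities, and rescaling of the $b_j$, these chains contribute at most
\begin{equation}\label{eq:contribution}
k\,(40^d\lambda)^m\sum_{\zeta\in\mathcal L\setminus U_{d-1}}\norm\zeta^{-2p}\int_{\B(0,1)^m}\prod_{r=1}^{d-1}\dist(\zeta,V_r)^{-p}\,db_1\cdots db_m .
\end{equation}
Put $W_{jr}=U_r+\lin\{\zeta,b_1,\dots,b_{j-1}\}$. Project $\zeta$ and the $b_j$ with $r_j\le r$ onto $U_r^\perp$, and compute the volume of the parallelotope they span in two ways, taking $\zeta$ last or first. As $\norm{b_j}\le1$, this gives
\[
\dist(\zeta,V_r)\ge\dist(\zeta,U_r)\prod_{j:\,r_j\le r}\dist(b_j,W_{jr}).
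\]
For fixed $j$, the spaces $W_{jr}$ with $r_j\le r\le d-1$ are nested, do not depend on $b_j,\dots,b_m$, and satisfy $\dim W_{jr}\le r$. In a suitable orthonormal basis, $\dist(b_j,W_{jr})$ is therefore at least the modulus of the $(r+1)$st coordinate of $b_j$, for all these $r$. Integrating over $b_m,\dots,b_1$ in this order, we bound the integral in \eqref{eq:contribution} by a constant times
\[
(1-p)^{-\sum_j(d-r_j)}\prod_{r=1}^{d-1}\dist(\zeta,U_r)^{-p},\qquad\text{where}\quad\sum_j(d-r_j)\le\binom d2 .
\]
Now $\dist(\zeta,U_r)$ is at least $1/(2L)!$, and at least the $(r+1)$st largest of the numbers $|\zeta_1|,\dots,|\zeta_d|$. Hence
\[
\norm\zeta^2\prod_{r=1}^{d-1}\dist(\zeta,U_r)\gtrsim\prod_{t=1}^d(1+|\zeta_t|)^{1+1/d}.
\]
Since $p(1+1/d)\ge1+1/(2d)$, the sum over $\zeta$ is bounded. As $\lambda\ge1$, \eqref{eq:moment} follows.

For $R=\sqrt d$ all chains are short, so $S$ is almost surely generic. Finally, let $A=k\lambda^{d-1}/\eta$ and $1-p=1/(2d+2+\log A)$. By Markov's inequality, $Y(R)^p\lesssim A(\log A)^{\binom d2}$ with probability at least $1-\eta/2$. For this $p$, raising the right-hand side to the power $1/p$ changes it only by a bounded factor.
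\end{proof}

\section{Proof of Theorem~\ref{th:upper}: A single patch}\label{sec:patch}

In this section and in the lemmas of the next, $S\in Q^k$ is fixed and generic, $k^{-1/d}\le R\le\sqrt d$, and $h\le c_0R$ for a sufficiently small $c_0=c_0(d)>0$. In particular, $\tau\ge\tau_0$ and all blocks have diameter at most $R/2$. We also fix a measure $\theta$ as in \eqref{eq:theta}.

\subsubsection*{Good and bad patches}

Let $Z$ be a maximal $R/8$-separated subset of $Q$, so that $|Z|\lesssim R^{-d}\le k$. Choose smooth functions $\chi_z$, $z\in Z$, which are supported in $\B(z,R/2)$, add up to $1$ near $Q$, and satisfy $|D^r\chi_z|\lesssim R^{-r}$ for $0\le r\le d+1$. The \emph{patch} $Q_z=Q\cap\B(z,R)$ contains every block that meets the support of $\chi_z$. Given $\Gamma$, set
\[
r_z=\max\bigl\{\norm{x-s_i}: i\in[k],\ x\in Q_z\cap P_i(\Gamma)\bigr\},\qquad f_z=\chi_z\cdot\bigl(\psi_\Gamma-\psi_\Gamma(z)\bigr).
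\]
Then $\psi_\Gamma$ is $2r_z$-Lipschitz on $Q_z$. We call $z$ \emph{good} for $\Gamma$ if $r_z\le20R$, and \emph{bad} otherwise. Let $Y_z$ be the sum of $Y_F$ over the $R$-short chains whose root satisfies $\norm{s_i-z}\le21R$. Since $Z$ is separated, $\sum_zY_z\lesssim Y(R)$.

The aim of this section is the following estimate.

\begin{lemma}\label{le:good}
If $z$ is good for $\Gamma$, then $|\theta(f_z)|\lesssim Rh^{d+1}Y_z$.
\end{lemma}

\subsubsection*{An expansion}

It suffices to consider one of the $3^d$ boxes, say $T$. We move the origin to a corner of $T$ and denote the side lengths of its blocks by $m_1h,\dots,m_dh$. Convolution with a smooth radial probability density of small support preserves all properties of $\theta$ listed after \eqref{eq:theta}. As $f_z$ is continuous and the final bound will not depend on this density, we may assume that $\theta$ has a smooth density $w$ on $T$. Its periodic extension is
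\[
w(x)=\sum_\zeta\hat w_\zeta\,e^{2\pi\mathrm i\langle\zeta,x\rangle/h},\qquad\zeta\in\prod_{t=1}^d\frac1{m_t}\Z\subset\mathcal L .
\]
The coefficients decay faster than any power of $\norm\zeta$, are even in each coordinate of $\zeta$, and satisfy $\hat w_0=0$ and $|\hat w_\zeta|\le2$. For $N\in\N$ and arbitrary $\Gamma\in\R^k$ let
\[
I_N(\Gamma)=\int_T\chi_z(x)\,\psi_\Gamma(x)\,w(Nx)\,dx .
\]
We are interested in $N=1$. The other values of $N$ serve to identify the terms that come from the boundary of $T$.

\begin{lemma}\label{le:expansion}
There are functions $A_1,\dots,A_d$ and a locally bounded function $M$ on $\R^k$ such that
\[
\Bigl|I_N(\Gamma)-\sum_{r=1}^dA_r(\Gamma)N^{-r}\Bigr|\le M(\Gamma)N^{-d-1}\qquad(N\in\N,\ \Gamma\in\R^k).
\]
If $z$ is good for $\Gamma$ and $\psi_\Gamma(z)=0$, then $M(\Gamma)\lesssim Rh^{d+1}Y_z$.
\end{lemma}

\begin{proof}
Put $H=h/N$ and $e_\zeta(x)=e^{2\pi\mathrm i\langle\zeta,x\rangle/H}$. Note that $\zeta_tx_t/H$ is an integer on both facets of $T$ orthogonal to $u_t$.

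For $\zeta\ne0$ let $t=t(\zeta)$ be the first index that maximizes $|\zeta_t|$. We integrate $\chi_z\psi_\Gamma e_\zeta$ by parts in direction $u_t$, which is permitted because $\psi_\Gamma$ is Lipschitz on $T$. The boundary term is odd in $\zeta_t$, while $\hat w_\zeta$ and $t(\zeta)$ are unaffected by a change of sign of $\zeta_t$. So the boundary terms cancel in pairs, and
\begin{equation}\label{eq:first}
I_N(\Gamma)=-\sum_{\zeta\ne0}\frac{H\hat w_\zeta}{2\pi\mathrm i\zeta_t}\sum_i\int_{P_i(\Gamma)\cap T}\partial_t(\chi_zq_i)\,e_\zeta ,
\end{equation}
where $i$ runs through the indices for which $P_i(\Gamma)\cap T$ is $d$-dimensional.

Let $G$ be a polytope and $\zeta_G$ the orthogonal projection of $\zeta$ onto the linear space parallel to $G$. If $\zeta_G\ne0$, $v=\zeta_G/\norm{\zeta_G}$ and $g$ is smooth, the divergence theorem gives
\begin{equation}\label{eq:stokes}
\int_Gg\,e_\zeta=\frac H{2\pi\mathrm i\norm{\zeta_G}}\Bigl(\sum_{G'}\langle v,\mathbf n_{G'}\rangle\int_{G'}g\,e_\zeta-\int_G(\partial_vg)\,e_\zeta\Bigr),
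\end{equation}
where $G'$ runs through the facets of $G$ and $\mathbf n_{G'}$ is the outer unit normal. We apply \eqref{eq:stokes} $d$ times in succession to each integral in \eqref{eq:first}, but leave a term alone as soon as $\zeta_G=0$.

Each resulting term belongs to a sequence $P_i(\Gamma)\cap T=G_0\supset G_1\supset\cdots$ in which $G_r$ is either $G_{r-1}$ or a facet of $G_{r-1}$. In the first case put $v_r=0$. In the second case a further constraint of $T$ or of $P_i(\Gamma)$ becomes tight; choose one, and let $v_r$ be its normal $u_t$ or $s_j-s_i$. The first $d-1$ of these entries, filled up with zeros if necessary, form a chain with root $i$, and $\norm{\zeta_{G_r}}=\dist(\zeta,V_r)$. The chain determines $G_0,\dots,G_{d-1}$ up to at most $2^{d-1}$ possibilities.

\emph{Terms that stop early.} Suppose that $\zeta_{G_r}=0$ for the first time at some $r\le d-1$. Then $r\ge1$ and $\zeta\in V_r$. Since $S$ is generic, the chain $(i;v_1,\dots,v_r,0,\dots,0)$ shows that $\zeta\in U_r$. For every $t$ with $\zeta_t\ne0$, the face $G_r$ thus lies in a facet of $T$ orthogonal to $u_t$, and so $e_\zeta=1$ on $G_r$. Hence the term is $N^{-r-1}$ times a number that does not depend on $N$. The product of the factors $1/\norm{\zeta_{G_j}}$, $j<r$, grows at most polynomially in $\zeta$, because $Y_F<\infty$ for $F=(i;v_1,\dots,v_{r-1},0,\dots,0)$. By the decay of $\hat w_\zeta$, these numbers are absolutely summable. Their sum defines $A_{r+1}(\Gamma)$, and we put $A_1=0$.

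\emph{Terms that complete all $d$ steps.} Such a term has received $\dim G_d$ derivatives from \eqref{eq:stokes}. Up to a constant its modulus is at most
\[
\frac{H^{d+1}}{\norm\zeta^2}\prod_{r=1}^{d-1}\frac1{\dist(\zeta,V_r)}\cdot\int_{G_d\cap Q_z}\bigl|D^{1+\dim G_d}(\chi_zq_i)\bigr| .
\]
We define $M(\Gamma)N^{-d-1}$ as the sum of these bounds, including the constant. There are finitely many chains and all $Y_F$ are finite, so $M$ is locally bounded.

Now let $z$ be good for $\Gamma$ and $\psi_\Gamma(z)=0$. On $P_i(\Gamma)\cap Q_z$ we have $|q_i|=|\psi_\Gamma|\le40R^2$ and $\norm{\nabla q_i}\le40R$, and therefore $|D^{1+j}(\chi_zq_i)|\lesssim R^{1-j}$ for $0\le j\le d$. If $G_{d-1}$ has dimension $j$, its part in $\B(z,R)$ has $j$-volume $\lesssim R^j$. By convexity, the parts of all its facets in this ball together have $(j-1)$-volume $\lesssim R^{j-1}$. So the last integral, summed over all choices of $G_d$, is $\lesssim R$. Finally, if $G_d$ meets $Q_z$ in a point $x$, then $x$ lies in the cells of all sites that occur in the chain. These sites are within $20R$ of $x$, so the chain is counted in $Y_z$. This proves the bound on $M(\Gamma)$.
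\end{proof}

\subsubsection*{The boundary terms}

There is no need to compute the $A_r$. They vanish because averaging over the sizes makes $\psi_\Gamma$ smooth.

\begin{lemma}\label{le:vanish}
We have $A_1=\dots=A_d=0$ on $\R^k$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a smooth function on $\R^k$ with compact support, and put $y(x)=(\norm{x-s_i}^2)_{i\in[k]}$. Then
\[
\int\varphi(\Gamma)\,\psi_\Gamma(x)\,d\Gamma=\int\varphi\bigl(\Gamma-y(x)\bigr)\min_i\gamma_i\,d\Gamma
\]
is a smooth function of $x$. The box $T$ is tiled by blocks scaled by $1/N$, and on each of them $w(Nx)$ annihilates the polynomials of degree at most $d$. As in \eqref{eq:taylor}, we obtain $\int\varphi I_N\,d\Gamma=\mathcal O(N^{-d-1})$ for $N\to\infty$.

Let $r\le d$ and suppose that $A_1=\dots=A_{r-1}=0$. By Lemma~\ref{le:expansion}, the continuous functions $N^rI_N$ converge locally uniformly to $A_r$. Hence $A_r$ is continuous and $\int\varphi A_r\,d\Gamma=0$ for every $\varphi$, i.e., $A_r=0$.
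\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:good}]
Adding a constant to all sizes changes neither $f_z$ nor $r_z$, so we may assume that $\psi_\Gamma(z)=0$. The contribution of $T$ to $\theta(f_z)$ is then $I_1(\Gamma)$, and Lemmas~\ref{le:expansion} and~\ref{le:vanish} give $|I_1(\Gamma)|\le M(\Gamma)\lesssim Rh^{d+1}Y_z$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}: The whole image}\label{sec:image}

\subsubsection*{Bad patches}

On bad patches we will not exploit any cancellation. The next lemma shows that they are paid for by the gap.

\begin{lemma}\label{le:bad}
For all $\Gamma$ and $\Kappa$,
\[
R^d\sum_{z\text{ bad}}r_z\lesssim\frac{\gap_\Kappa(\Gamma)}R+\ex_R(S,\Kappa).
\]
\end{lemma}

\begin{proof}
Let $z$ be bad, and choose $l$ and $y\in Q_z\cap P_l(\Gamma)$ with $\norm{y-s_l}=r_z>20R$. Let $y'\in Q$ be the point of the segment from $y$ to $s_l$ at distance $4R$ from $y$. For $x\in\B(y',R)$ we have $\norm{x-y}\le5R$ and $\langle x-y,s_l-y\rangle\ge3Rr_z$. Since $q_i(y)\ge q_l(y)$, it follows for every $i$ that
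\begin{align*}
q_i(x)-\psi_\Gamma(x)&\ge\bigl(q_i(x)-q_l(x)\bigr)-\bigl(q_i(y)-q_l(y)\bigr)=2\langle x-y,s_l-s_i\rangle\\
&\ge6Rr_z-10R\norm{s_i-y}\\
&\ge6Rr_z-60R^2-10R\bigl(\norm{x-s_i}-R\bigr)_+ .
\end{align*}
Thus
\[
3Rr_z\le q_i(x)-\psi_\Gamma(x)+10R\bigl(\norm{x-s_i}-R\bigr)_+ .
\]
Take an optimal clustering that attains the excess, multiply this inequality for $x=x_j$ by $\xi_{ij}\nu$, and sum over all $i$ and all $x_j\in\B(y',R)$. By \eqref{eq:ball} the left-hand side becomes $\gtrsim R^{d+1}r_z$. Now sum over the bad $z$. Since $\B(y',R)\subset\B(z,6R)$, each $x_j$ is used a bounded number of times, and \eqref{eq:gap} yields the assertion.
\end{proof}

\subsubsection*{Summation over the patches}

\begin{lemma}\label{le:sum}
There is a constant $c=c(d)$ such that, with $E=c\bigl(Rh^{d+1}Y(R)+h\ex_R(S,\Kappa)\bigr)$,
\begin{equation}\label{eq:key}
\bigl|\tilde\mu(\psi_\Gamma)-\mu(\psi_\Gamma)\bigr|\le E+\tfrac12\gap_\Kappa(\Gamma)\qquad\text{for all }\Gamma\text{ and }\Kappa .
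\end{equation}
Consequently $|\cost(\tilde\mu,S,\Kappa)-\cost(\mu,S,\Kappa)|\le E$, and every optimal dual solution $\tilde\Gamma$ for $\tilde\mu$ satisfies $\gap_\Kappa(\tilde\Gamma)\le4E$. The same holds for $\bar\mu$ if $E$ is increased by $ch^2R$.
\end{lemma}

\begin{proof}
On $Q$ we have $\psi_\Gamma=\sum_zf_z+f$ with the smooth function $f=\sum_z\psi_\Gamma(z)\chi_z$. By Lemma~\ref{le:good}, the good $f_z$ contribute $\lesssim Rh^{d+1}Y(R)$ to $\theta(\psi_\Gamma)$. Each $f_z$ has Lipschitz constant $\lesssim r_z$ on $Q_z$, so \eqref{eq:taylor} gives $|\theta(f_z)|\lesssim hR^dr_z$; we use this for the bad $z$. Since the $\chi_z$ add up to $1$,
\[
D^{d+1}f(x)=\sum_z\bigl(\psi_\Gamma(z)-\psi_\Gamma(x)\bigr)D^{d+1}\chi_z(x)\qquad(x\in Q),
\]
and the summand for $z$ is $\lesssim r_zR^{-d}$. Hence \eqref{eq:taylor} gives $|\theta(f)|\lesssim h^{d+1}\sum_zr_z$. In this sum the good $z$ account for $\lesssim Rk\le RY(R)$. Averaging over $\theta$, we arrive at
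\begin{equation}\label{eq:total}
\bigl|\tilde\mu(\psi_\Gamma)-\mu(\psi_\Gamma)\bigr|\lesssim Rh^{d+1}Y(R)+hR^d\sum_{z\text{ bad}}r_z .
\end{equation}
As $h\le c_0R$, Lemma~\ref{le:bad} yields \eqref{eq:key} if $c_0$ is small enough.

By \eqref{eq:key} and \eqref{eq:gap},
\[
-E-\tfrac32\gap_\Kappa(\Gamma)\le\tilde\mu(\psi_\Gamma)-\langle\Kappa,\Gamma\rangle-\cost(\mu,S,\Kappa)\le E-\tfrac12\gap_\Kappa(\Gamma).
\]
Use the left inequality for a $\Gamma$ with gap zero, and the right one for $\tilde\Gamma$. With \eqref{eq:dual} this gives
\[
-E\le\cost(\tilde\mu,S,\Kappa)-\cost(\mu,S,\Kappa)\le E-\tfrac12\gap_\Kappa(\tilde\Gamma),
\]
which contains both consequences.

To pass from $\tilde\mu$ to $\bar\mu$, exchange the $d$ factors one at a time. By Remark~\ref{rem:ends}, $\tilde\mu-\bar\mu$ is a sum of measures of mass zero and total variation $\lesssim h^d$, one on each end segment of length $2Lh$ of each axis-parallel line through $X(\tau)$. Every such segment lies in a patch that meets the boundary of $Q$. There are $\lesssim R^{1-d}$ such patches, each containing $\lesssim(R/h)^{d-1}$ segments, and a segment in $Q_z$ contributes $\lesssim h^{d+1}r_z$. Therefore
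\[
\bigl|\tilde\mu(\psi_\Gamma)-\bar\mu(\psi_\Gamma)\bigr|\lesssim h^2R+h^2R^{d-1}\sum_{z\text{ bad}}r_z .
\]
So \eqref{eq:total} holds for $\bar\mu$ with the additional term $h^2R$, and the rest of the argument is unchanged.
\end{proof}

\subsubsection*{Random sites}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $W$ be the sum of $1/\norm{s_i-s_l}$ over all pairs $i\ne l$ with $\norm{s_i-s_l}\le21R$. Since $d\ge2$, we have $\E W\lesssim\phi k^2R^{d-1}$. By Markov's inequality and Lemma~\ref{le:moment}, with probability at least $1-\eta$ the sites are generic and
\[
Y(R)\lesssim k\Lambda/c_1,\qquad R^{d+1}W\lesssim\eta^{-1}\lambda^2 .
\]
This event does not involve $\Kappa$, $\epsilon$, $\tau$ or $\rho$. Assume that it occurs.

The condition on $\tilde n$ gives $h\le c_1^{-1/d}R$. Since $Rk^{1/d}\le\lambda^{1/d}\le\Lambda^{1/d}$, it also gives
\[
kRh^{d+1}=k^{-2/d}\cdot Rk^{1/d}\cdot(k/\tilde n)^{1+1/d}\le\epsilon k^{-2/d}/\Lambda .
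\]
For large $c_1$, Lemma~\ref{le:sum} hence applies, with $E\le\epsilon k^{-2/d}+R\ex_R(S,\Kappa)$. This proves (i) and (ii).

In (iii) the excess vanishes, so $\gap_\Kappa(\tilde\Gamma)\le4\epsilon k^{-2/d}\le4\epsilon R^2$. Consider the pairs $(i,j)$ with $\xi_{ij}>0$ and $x_j\notin P_i(\tilde\Gamma)$, and let the $q_i$ refer to $\tilde\Gamma$. By \eqref{eq:gap}, the pairs with $q_i(x_j)-\psi_{\tilde\Gamma}(x_j)>\sqrt\epsilon R^2$ have weight at most $4\sqrt\epsilon$. By Lemma~\ref{le:bad} and \eqref{eq:ball}, those with $x_j$ in a bad patch have weight $\lesssim\epsilon$.

For each remaining pair, $x_j$ lies in $\B(s_i,R)$ and in a cell $P_l(\tilde\Gamma)$ with $l\ne i$ and $\norm{s_i-s_l}\le21R$. Moreover, it lies in the slab $0\le q_i-q_l\le\sqrt\epsilon R^2$. The part of this slab in $\B(s_i,R)$ has $\mu$-measure
\[
\lesssim R^{d-1}\Bigl(\frac{\sqrt\epsilon R^2}{\norm{s_i-s_l}}+2^{-\rho}\Bigr)\lesssim\frac{R^{d+1}}{\norm{s_i-s_l}}\Bigl(\sqrt\epsilon+\frac{2^{-\rho}}R\Bigr).
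\]
Summing over $i$ and $l$ and using the bound on $W$ proves (iii).
\end{proof}

\section{Proofs of Theorems~\ref{th:generic} and~\ref{th:lower}}\label{sec:lower}

\subsubsection*{From costs to diagrams}

We first show that a weighted set which preserves the costs also preserves the sums of $\psi_\Gamma$.

\begin{lemma}\label{le:transfer}
Suppose that $|\cost(\sigma,S,\Kappa)+\Delta-\cost(\mu,S,\Kappa)|\le E+R\ex_R(S,\Kappa)$ for a number $E$ and all $\Kappa$. If $\psi_\Gamma-\gamma_i\le R^2$ on $Q$ for every $i$, then $|\sigma(\psi_\Gamma)+\Delta-\mu(\psi_\Gamma)|\le E$.
\end{lemma}

\begin{proof}
For $x\in Q$ we have
\[
q_i(x)-\psi_\Gamma(x)\ge\bigl(\norm{x-s_i}^2-R^2\bigr)_+\ge2R\bigl(\norm{x-s_i}-R\bigr)_+ ,
\]
so $R\ex_R(S,\Kappa)\le\frac12\gap_\Kappa(\Gamma)$ for all $\Kappa$. Hence
\[
-E+\tfrac12\gap_\Kappa(\Gamma)\le\cost(\sigma,S,\Kappa)+\langle\Kappa,\Gamma\rangle+\Delta-\mu(\psi_\Gamma)\le E+\tfrac32\gap_\Kappa(\Gamma).
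\]
Minimize over $\Kappa$ and apply \eqref{eq:dual2}, which for $\mu$ says that $\min_\Kappa\gap_\Kappa(\Gamma)=0$.
\end{proof}

\subsubsection*{Junctions}

Let $\alpha\in(0,1]$ and $\ell>0$. A set $I$ of $d+1$ indices together with a point $v$ is an \emph{$(\alpha,\ell)$-junction} of the sizes $\Gamma^0$ if the corresponding functions $q^0_i$ satisfy the following conditions.
\begin{enumerate}
\item[(J1)] The values $q_i^0(v)$, $i\in I$, coincide, and $\B(v,\alpha\ell)\subset Q$.
\item[(J2)] $q^0_j\ge q^0_i+\alpha\ell^2$ on $\B(v,\alpha\ell)$ for all $i\in I$ and $j\notin I$.
\item[(J3)] $\alpha\ell\norm x\le\max_{i,i'\in I}\langle x,s_i-s_{i'}\rangle\le\ell\norm x$ for all $x\in\R^d$.
\end{enumerate}
The \emph{oscillation} of a function is the difference between its supremum and its infimum.

\begin{lemma}\label{le:junction}
There is a constant $c=c(d,\alpha)>0$ with the following property. Let $(I,v)$ be an $(\alpha,\ell)$-junction of $\Gamma^0$, and let $\sigma$ have at most $m$ points in $\B(v,\alpha\ell)$, where $1\le m\le c\ell^dn$. Let $\Gamma$ range over the sizes that differ from $\Gamma^0$ only on $I$, and there by at most $\alpha\ell^2$. Then $\sigma(\psi_\Gamma)-\mu(\psi_\Gamma)$ has oscillation at least $c\,\ell^{d+2}m^{-1-1/d}$.
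\end{lemma}

\begin{proof}
The ball $\B(v,\alpha\ell/4)$ contains $m+1$ disjoint balls of a radius $b\asymp\alpha\ell m^{-1/d}$. One of them, say $\B(y,b)$, contains no point of $\sigma$. Fix $i_0\in I$ and put $\gamma_i=\gamma_i^0+2\langle y-v,s_i-s_{i_0}\rangle$ for $i\in I$, leaving the other sizes as they are. This changes the sizes by at most $\alpha\ell^2/2$ and makes the values $q_i(y)$, $i\in I$, coincide. By (J3), the function $g=\max_{i\in I}q_i-\min_{i\in I}q_i$ satisfies
\[
2\alpha\ell\norm{x-y}\le g(x)\le2\ell\norm{x-y}.
\]
With $\delta=\alpha\ell b\le\alpha\ell^2/4$ and the indicator vectors $\mathbf 1_J\in\R^k$, consider the mixed difference
\[
f=\sum_{J\subset I}(-1)^{|I\setminus J|}\,\psi_{\Gamma+\delta\mathbf 1_J}.
\]
All sizes occurring here are in the permitted range. For reals $a_i\ge a$ we have $\min_ia_i=a+\int_a^\infty\prod_i\mathbf 1[t<a_i]\,dt$. Taking the differences factor by factor gives
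\[
f(x)=\int_\R\ \prod_{i\in I}\mathbf 1\bigl[q_i(x)\le t<q_i(x)+\delta\bigr]\prod_{j\notin I}\mathbf 1\bigl[t<q_j(x)\bigr]\,dt .
\]
Thus $0\le f\le(\delta-g)_+$ on $\R^d$, and by (J2) the second inequality is an equality on $\B(v,\alpha\ell)$. So $f$ vanishes outside $\B(y,b)$ and is at least $\delta/2$ on $\B(y,\alpha b/4)$. For small $c$, the assumption $m\le c\ell^dn$ allows us to apply \eqref{eq:ball} to the latter ball. Hence $\sigma(f)=0$ and $\mu(f)\gtrsim\delta(\alpha b)^d$. Since $f$ has $2^d$ summands of either sign, the oscillation is at least $2^{-d}\mu(f)$, which is of the asserted order.
\end{proof}

\subsubsection*{Almost all sites}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
(i) By Lemma~\ref{le:moment}, almost every $S\in Q^k$ is generic. For such $S$ apply Lemma~\ref{le:sum} with $R=\sqrt d$. The excess vanishes, and the error is $\lesssim Y(\sqrt d)\,h^{d+1}=Y(\sqrt d)\,\tilde n^{-1-1/d}$. For the boundedly many $\tau$ with $h>c_0\sqrt d$, the error is trivially at most $d$.

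The measures $\mu$ and $\tilde\mu$ have the same moments up to order two. Expanding the squares shows that replacing each $s_i$ by $as_i+b$, with $a>0$ and $b\in\R^d$, multiplies the difference of the two costs by $a$. As $\R^d$ is an increasing union of countably many cubes, (i) holds for almost every $S\in(\R^d)^k$.

(ii) Almost every $S$ contains $d+1$ affinely independent sites $s_i$, $i\in I$. Let $v$ be the center of $Q$, put $\gamma^0_i=-\norm{v-s_i}^2$ for $i\in I$, and make the other sizes large. Then $(I,v)$ is an $(\alpha,\ell)$-junction, with $\alpha$ and $\ell$ depending only on $S$. Let $E$ be the maximum over $\Kappa$ of the error in (ii). By Lemma~\ref{le:transfer} with a large $R$, the oscillation in Lemma~\ref{le:junction} is at most $2E$. The assertion follows.
\end{proof}

\begin{remark}\label{rem:aligned}
Let $s_2-s_1$ be a nonzero multiple of $u_1$, and $1\le\tau<\rho$. Then, for any weights on $X(\tau)$ and any offset, some $\Kappa$ has error $\gtrsim\norm{s_2-s_1}h^2$.
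\end{remark}

\begin{proof}
Make all other sizes large, and form the mixed difference $f$ for $I=\{1,2\}$ and $\delta=\norm{s_2-s_1}h$. On $Q$ it is a tent function of the first coordinate, with height $\delta$ and a base of length $h$. By the choice of $\gamma_1-\gamma_2$ we place it between two consecutive layers of $X(\tau)$. Then $f$ vanishes on $X(\tau)$, while $\mu(f)\gtrsim\delta h$. Now apply Lemma~\ref{le:transfer} with a large $R$.
\end{proof}

\subsubsection*{Many junctions}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume that $k$ is large. Divide $Q$ into cubes of side $\ell=1/\lceil k^{1/d}\rceil$. In the model cube $[-\frac12,\frac12]^d$, consider the $d+1$ vertices of a regular simplex with center $0$ and circumradius $1/(100d)$, called \emph{inner} points, and the $2d$ \emph{outer} points $\pm u_t/4$. A cube is \emph{marked} if it contains exactly $3d+1$ sites and, after rescaling to the model cube, one of them lies within $\alpha$ of each of these points. For a sufficiently small $\alpha=\alpha(d)$, a marked cube has two properties.
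\begin{enumerate}
\item[(M1)] Its inner sites and their circumcenter $v$ form an $(\alpha,\ell)$-junction of $\Gamma^0=0$, and $\B(v,\alpha\ell)$ lies in the interior of the cube.
\item[(M2)] For every $x\in\R^d$ outside the interior of the cube, one of its outer sites $s_j$ satisfies $\norm{x-s_j}^2\le\norm{x-s_i}^2-\alpha\ell^2$ for all its inner sites $s_i$.
\end{enumerate}
For (M1), note that points near the center are within $\ell/50$ of the inner sites and at distance at least $\ell/5$ from all others. For (M2), work in the model cube and take the outer point in the direction of a largest coordinate of $x$. For the unperturbed points, the difference of the squared distances is at least $(\frac12-\frac1{50})\norm x_\infty-\frac1{16}$, where $\norm x_\infty\ge\frac12$. The perturbation changes it by $\lesssim\alpha\norm x_\infty$.

Since $k\ell^d\asymp1$, each cube is marked with probability $\gtrsim1$. Moving one site changes the number $k'$ of marked cubes by at most two. By the bounded differences inequality, $k'\gtrsim k$ except with probability exponentially small in $k$. A union bound over a grid shows, for large $c_2$, that with probability at least $1-1/k$ every point of $Q$ is within $R/2$ of a site. Assume that both events occur.

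Let $\Gamma$ range over the sizes with $|\gamma_i|\le\alpha\ell^2$ for the inner sites of marked cubes, and $\gamma_i=0$ otherwise. Then $\psi_\Gamma-\gamma_i\le R^2/4+2\alpha\ell^2\le R^2$ on $Q$. By Lemma~\ref{le:transfer}, the oscillation of $\sigma(\psi_\Gamma)-\mu(\psi_\Gamma)$ is at most $2\epsilon k^{-2/d}$.

By (M2), the values of $\psi_\Gamma$ in the interior of a marked cube depend only on the sizes of its own inner sites, and elsewhere they do not depend on $\Gamma$. So $\sigma(\psi_\Gamma)-\mu(\psi_\Gamma)$ is a sum of functions of disjoint groups of variables, and their oscillations add up. Let $\sigma$ have $m'$ points. At least half of the marked cubes contain at most $m=\lceil2m'/k'\rceil$ of them in their interior.

Since $n\ge c_2k$, either $m'\gtrsim n$, and we are done, or $m$ is small enough for Lemma~\ref{le:junction}. In the latter case,
\[
\epsilon k^{-2/d}\gtrsim k'\ell^{d+2}m^{-1-1/d}\gtrsim k^{-2/d}m^{-1-1/d},
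\]
that is, $m\gtrsim\epsilon^{-d/(d+1)}$. For large $c_2$ this forces $m\ge2$, and so $m'\ge k'm/4\gtrsim k\epsilon^{-d/(d+1)}$.
\end{proof}

\section{Final remarks}\label{sec:final}

Our upper bounds hold with offset zero, whereas Proposition~\ref{prop:FGK} uses the offset $\Delta=\frac d{12}(4^{-\tau}-4^{-\rho})$, which is of order $h^2$ for $\tau<\rho$. As shown in \cite[Sec.~5]{FGK22}, the extension that copies the assignment of each coarse voxel to its fine voxels increases the cost by exactly $\Delta$. By Theorem~\ref{th:upper}\,(ii), the extension of an optimal clustering of $\bar\mu$ therefore misses the optimum by $\Delta$, up to the error stated there. For typical sites the offset is thus the loss caused by this extension. The higher accuracy proved here belongs to the optimal value and to the diagram, which supports the practice in \cite{AFGK22} of drawing the grain map from the dual solution. The diagram will in general meet the prescribed weights only approximately.

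We have not tried to optimize the constants or the factor $\Lambda$, and we do not claim that the misclassification bound in Theorem~\ref{th:upper}\,(iii) is sharp. The proofs depend on flat cell boundaries whose directions do not change with the sizes. For anisotropic diagrams with a different matrix for each grain the boundaries are curved, and the resolution needed for typical instances remains to be determined. Another open case is that of sites which are themselves optimized on the coarse grid, since such sites may well align with it.

\begin{thebibliography}{99}

\bibitem{ABGLP15} A.~Alpers, A.~Brieden, P.~Gritzmann, A.~Lyckegaard, H.~F.~Poulsen. Generalized balanced power diagrams for 3D representations of polycrystals. \emph{Philos. Mag.} 95 (2015). arXiv:1411.4535.

\bibitem{AFGK22} A.~Alpers, M.~Fiedler, P.~Gritzmann, F.~Klemm. Turning grain maps into diagrams. arXiv:2205.06650, 2022.

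\bibitem{AHA98} F.~Aurenhammer, F.~Hoffmann, B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20 (1998), 61--76.

\bibitem{BV04} R.~Beier, B.~V\"ocking. Random knapsack in expected polynomial time. \emph{J. Comput. System Sci.} 69 (2004), 306--329.

\bibitem{BCGGM22} L.~Brandolini, L.~Colzani, B.~Gariboldi, G.~Gigante, A.~Monguzzi. Euler--MacLaurin summation formula on polytopes and expansions in multivariate Bernoulli polynomials. arXiv:2203.06236, 2022.

\bibitem{BCRT20} L.~Brandolini, L.~Colzani, S.~Robins, G.~Travaglini. An Euler--Maclaurin formula for polygonal sums. arXiv:2004.09377, 2020.

\bibitem{BCT97} L.~Brandolini, L.~Colzani, G.~Travaglini. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.} 35 (1997), 253--275.

\bibitem{BG12} A.~Brieden, P.~Gritzmann. On optimal weighted balanced clusterings: gravity bodies and power diagrams. \emph{SIAM J. Discrete Math.} 26 (2012), 415--434.

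\bibitem{BFRSB24} M.~Buze, J.~Feydy, S.~M.~Roper, K.~Sedighiani, D.~P.~Bourne. Anisotropic power diagrams for polycrystal modelling: efficient generation of curved grains via optimal transport. arXiv:2403.03571, 2024.

\bibitem{DR84} P.~J.~Davis, P.~Rabinowitz. \emph{Methods of Numerical Integration}. 2nd ed., Academic Press, 1984.

\bibitem{DLR16} R.~Diaz, Q.-N.~Le, S.~Robins. Fourier transforms of polytopes, solid angle sums, and discrete volume. arXiv:1602.08593, 2016.

\bibitem{FG22} M.~Fiedler, P.~Gritzmann. Coresets for weight-constrained anisotropic assignment and clustering. arXiv:2203.10864, 2022.

\bibitem{FGK22} M.~Fiedler, P.~Gritzmann, F.~Klemm. On resolution coresets for constrained clustering. arXiv:2204.00893, 2022.

\bibitem{JP26} P.~M.~Jacobs, J.~M.~Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

\bibitem{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer, 1988.

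\bibitem{PSS26} M.~Prabhu, C.~Schwiegelshohn, S.~Shyam. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.

\bibitem{PSSW26} M.~Prabhu, C.~Schwiegelshohn, S.~Shyam, E.~Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.

\bibitem{Skr98} M.~M.~Skriganov. Ergodic theory on $SL(n)$, Diophantine approximations and anomalies in the lattice point problem. \emph{Invent. Math.} 132 (1998), 1--72.

\bibitem{ST04} D.~A.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51 (2004), 385--463.

\end{thebibliography}

\end{document}
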